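# Preconditioned inverse iteration: Short convergence estimates with the sharp factor for each preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract**

Knyazev and Neymeyr (LAA 358, 95–114, 2003) bounded the convergence of preconditioned inverse iteration by a factor that is sharp for the worst preconditioner of a given quality. Under the same assumptions, with a symmetric positive definite matrix and preconditioner, we prove non-asymptotic estimates governed by the preconditioner actually used. For Rayleigh quotients between the two smallest distinct eigenvalues, we obtain a short one-step factor that never exceeds theirs and tends to the exact local factor. Between any two consecutive distinct eigenvalues, we determine the best geometric factor for each fixed preconditioner. Up to an overall constant 4, it replaces their factor in all but an explicit number of steps. For preconditioned steepest descent in the first spectral interval, we obtain a factor that never exceeds that of Neymeyr (2012) and tends to that of Samokish (1958).

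*Key words:* Symmetric eigenvalue problem, preconditioned eigensolver, inverse iteration, steepest descent, Rayleigh quotient, inertia

*MSC:* 65F15

## 1 Introduction

Throughout the paper, $A$ and $T$ are real symmetric positive definite matrices of order $n$, and $\lambda_1\le\dots\le\lambda_n$ are the eigenvalues of $A$. Preconditioned gradient eigensolvers approximate $\lambda_1$ by decreasing the Rayleigh quotient $\lambda(u)=(u,Au)/(u,u)$, using only products with $A$ and $T^{-1}$. One step reads

$$u'=u-\omega T^{-1}r,\qquad r=Au-\lambda u,\qquad \lambda=\lambda(u),\quad \lambda'=\lambda(u'). \tag{1}$$

The choice $\omega=1$ gives preconditioned inverse iteration (PINVIT). Minimization of $\lambda'$ over $\operatorname{span}\{u,T^{-1}r\}$ gives preconditioned steepest descent. The usual assumption on the preconditioner is $\|I-T^{-1}A\|_A\le\gamma<1$, which is equivalent to

$$(1-\gamma)A^{-1}\le T^{-1}\le(1+\gamma)A^{-1}. \tag{2}$$

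We put $\kappa=(1+\gamma)/(1-\gamma)$.

Let $\lambda_k<\lambda<\lambda_{k+1}$. Theorem 1 of Knyazev and Neymeyr (2003), which builds on Neymeyr (2001a,b), states that under (2) PINVIT satisfies $\lambda'<\lambda$ and

$$\Delta(\lambda')\le q^2\Delta(\lambda),\qquad \Delta(t)=\frac{t-\lambda_k}{\lambda_{k+1}-t},\qquad q=\gamma+(1-\gamma)\frac{\lambda_k}{\lambda_{k+1}}. \tag{3}$$

Since $\Delta(t)\le0$ for $t\le\lambda_k$, estimates of this form include the case that the iterate leaves the interval.

Shorter proofs of (3) were given by Knyazev and Neymeyr (2009) and Argentati et al. (2017). Neymeyr (2012) found the sharp analogue for steepest descent. For block methods, see Neymeyr and Zhou (2014) and Zhou and Neymeyr (2023). Alimisis et al. (2024) treat a variant of PINVIT under a different condition on the initial vector, with an asymptotic rate comparable to (3). Shao et al. (2024) accelerate the method itself.

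The estimate (3) and its analogue for steepest descent describe the worst preconditioner allowed by (2). They can be very pessimistic for a given one. An older line of work starts with Samokish (1958), whose asymptotic factor for steepest descent is determined by the positive eigenvalues of $T^{-1}(A-\lambda_1I)$; see also Knyazev (1998). Non-asymptotic estimates with this limit as $\lambda\to\lambda_1$ are discussed by Ovtchinnikov (2006). Cai et al. (2016) extend Samokish's argument to higher eigenvalues when the lower eigenvectors are deflated.

The present paper joins these two lines. The local factors come from linearization and are classical. Our contribution is a set of explicit estimates, valid on whole spectral intervals, that strengthen (3) and reach these factors.

Section 2 contains the results for PINVIT. Theorem 1 improves the factor in (3) on the first spectral interval. Theorem 5 gives the best geometric factor for every preconditioner satisfying (2) and every interval. Section 3 treats steepest descent, and Section 4 treats matrix pencils. The examples of Section 5 show in what sense the correction terms are optimal.

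## 2 Preconditioned inverse iteration

We fix $k$ with $\lambda_k<\lambda_{k+1}$ and assume $\lambda_k<\lambda<\lambda_{k+1}$. The vector $u'$ in (1) is nonzero, because $(u',Tu)=(u,Tu)$. Under (2), a PINVIT step from any vector does not increase the Rayleigh quotient, since $(u',(A-\lambda I)u')\le-(1-\gamma)(r,T^{-1}r)$.

Let $\tau_1(\sigma)\le\dots\le\tau_n(\sigma)$ be the eigenvalues of $T^{-1}(A-\sigma I)$. They are nonincreasing in $\sigma$. By Sylvester's law of inertia, $\tau_i(\sigma)$ has the sign of $\lambda_i-\sigma$. We define the positive numbers

$$\alpha=\tau_{k+1}(\lambda_k),\qquad \beta=\tau_n(\lambda_k),\qquad \nu=-\tau_k(\lambda_{k+1})$$

and the factors

$$q_-=\max\{1-\alpha,\ \beta-1\},\qquad q_+=\frac1{1+\nu},\qquad q_T=\max\{q_-,q_+\}. \tag{4}$$

Under (2) we have $(1-\gamma)T\le A\le(1+\gamma)T$. For $\sigma>0$, the Courant–Fischer theorem then shows that $\tau_i(\sigma)$ equals $1-\sigma/\lambda_i$ times a number in $[1-\gamma,1+\gamma]$. Hence, with $g=\lambda_{k+1}-\lambda_k$,

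$$\alpha_0:=\frac{(1-\gamma)g}{\lambda_{k+1}}\le\alpha\le\frac{(1+\gamma)g}{\lambda_{k+1}},\qquad \beta\le\beta_0:=(1+\gamma)\Big(1-\frac{\lambda_k}{\lambda_n}\Big),\qquad \nu\ge\frac{(1-\gamma)g}{\lambda_k}. \tag{5}$$

Here $\alpha_0=1-q$, $\beta_0\le1+q$, and $\nu\ge(1-q)/q$. Therefore $0<q_T\le q$.

We write $s_+=\max\{s,0\}$.

**Theorem 1** *Assume (2) and $\lambda_k=\lambda_1$. Put*

$$\varepsilon=1-\frac{\lambda_1}{\lambda},\qquad c_i=1-\frac{\varepsilon}{1-\lambda_1/\lambda_i}\quad(i>k),\qquad \Psi(s)=\big(\sqrt s-\sqrt{2\gamma\varepsilon}\,\big)_+^2 .$$

*Then, for every $\lambda\in(\lambda_1,\lambda_{k+1})$, PINVIT satisfies*

$$\Delta(\lambda')\le\Big(q-\Psi\big((q-q_-)c_{k+1}\big)\Big)^2\Delta(\lambda). \tag{6}$$

The factor in parentheses is at most $q$ and tends to $q_-$ as $\lambda\to\lambda_1$.

In the proof, $X\oplus Y$ denotes the matrix acting as $X$ on the eigenspace of $\lambda_1$ and as $Y$ on its orthogonal complement. Scalars stand for multiples of the identity. We put $L=A-\lambda I$ and $G=|L|^{1/2}T^{-1}|L|^{1/2}$.

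**Lemma 2** *Let $\lambda_k=\lambda_1$ and $m_0\oplus a_0\le G\le m_1\oplus a_1$ with scalars $m_0,m_1,a_0,a_1$. Put $a=a_0+m_0$ and $b=a_1+m_1$, and assume $a_0>0$ and $a>0$. Then the step (1) with $\omega=2/(a_0+a_1)$ satisfies $\Delta(\lambda')\le p^2\Delta(\lambda)$, where $p=(b-a)/(b+a)$.*

PROOF. Write $x=|L|^{1/2}u=(x_1,x_2)$ in block form. As $(u,Lu)=0$, we may normalize $\|x_1\|=\|x_2\|=1$. With $J=(-1)\oplus1$, we have $x':=|L|^{1/2}u'=x-\omega GJx$.

Let $C$ be the mean and $W$ half the difference of the two bounds for $G$, so that $-W\le G-C\le W$. The choice of $\omega$ gives

$$x-\omega CJx=\big(\tfrac12\omega(a+b)x_1,\ 0\big).$$

Choose a unit vector $y_2$ with $(y_2,x_2')=\|x_2'\|$ and put $y=(-px_1,y_2)$. Since $0\le p<1$,

$$|(y,(G-C)Jx)|\le(y,Wy)^{1/2}(x,Wx)^{1/2}\le\tfrac12(b-a).$$

Thus $(y,x')\le\frac12\omega\,[-p(a+b)+b-a]=0$, which implies $\|x_2'\|\le p\|x_1'\|$.

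Define $\lambda^*\in[\lambda_1,\lambda)$ by $\Delta(\lambda^*)=p^2\Delta(\lambda)$. The quotient $(\lambda_i-\lambda^*)/(\lambda_i-\lambda)$ is nonincreasing in $i>k$, so

$$(u',(A-\lambda^*I)u')\le-\frac{\lambda^*-\lambda_1}{\lambda-\lambda_1}\|x_1'\|^2+\frac{\lambda_{k+1}-\lambda^*}{\lambda_{k+1}-\lambda}\|x_2'\|^2\le0 .$$

Hence $\lambda'\le\lambda^*$. □

PROOF OF THEOREM 1. Write $A-\lambda_1I=0\oplus D$. The positive eigenvalues of $T^{-1}(A-\lambda_1I)$ are the eigenvalues of $(T^{-1})_{22}D$, so

$$\alpha D^{-1}\le(T^{-1})_{22}\le\beta D^{-1}.$$

By (2), the two matrices

$$T^{-1}-\Big(\frac{1-\gamma}{\lambda_1}\oplus\alpha_0D^{-1}\Big),\qquad \Big(\frac{1+\gamma}{\lambda_1}\oplus\beta_0D^{-1}\Big)-T^{-1}$$

are positive semidefinite, and their first diagonal blocks are at most $2\gamma/\lambda_1$. Their second diagonal blocks are at least $(\alpha-\alpha_0)D^{-1}$ and $(\beta_0-\beta)D^{-1}$, respectively.

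By the Cauchy–Schwarz inequality, every positive semidefinite $Z$ satisfies

$$Z\ge(1-1/\theta)Z_{11}\oplus(1-\theta)Z_{22},\qquad 0<\theta\le1 .$$

We apply this to both matrices and multiply by $|L|^{1/2}$ on both sides. Note that $(\lambda-\lambda_1)/\lambda_1=\varepsilon/(1-\varepsilon)$, and that $(\lambda_i-\lambda)/(\lambda_i-\lambda_1)=c_i/(1-\varepsilon)\in(0,1)$ for $i>k$. We obtain

$$(1-\gamma_\theta)\varepsilon\oplus\alpha_\theta c_{k+1}\ \le\ (1-\varepsilon)G\ \le\ (1+\gamma_\theta)\varepsilon\oplus\beta_\theta c_n, \tag{7}$$

where

$$\gamma_\theta=(2/\theta-1)\gamma,\qquad \alpha_\theta=\theta\alpha_0+(1-\theta)\alpha,\qquad \beta_\theta=\theta\beta_0+(1-\theta)\beta .$$

Put $\rho=\theta q+(1-\theta)q_-$. Then $\alpha_\theta\ge1-\rho$ and $\beta_\theta\le1+\rho$. The matrix inequalities of Lemma 2 therefore hold with

$$m_0=\frac{(1-\gamma_\theta)\varepsilon}{1-\varepsilon},\quad m_1=\frac{(1+\gamma_\theta)\varepsilon}{1-\varepsilon},\quad a_0=\frac{(1-\rho)c_{k+1}}{1-\varepsilon},\quad a_1=2-a_0\ge1+\rho .$$

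These values give $\omega=1$ and $(1-\varepsilon)(a+b)=2$. Using $(1-q)c_{k+1}+(1-\gamma)\varepsilon=1-q$, we find

$$p=1-(1-\varepsilon)a=q-(1-\theta)(q-q_-)c_{k+1}+2\gamma\varepsilon(1/\theta-1).$$

For $\gamma>0$ and $s\ge0$,

$$\max_{0<\theta\le1}\big[(1-\theta)s-2\gamma\varepsilon(1/\theta-1)\big]=\Psi(s). \tag{8}$$

We take the maximizing $\theta$ for $s=(q-q_-)c_{k+1}$. If $\gamma=0$, then $q_-=q$ and we take $\theta=1$. In both cases $p\le q<1$, so $a>0$, and Lemma 2 gives (6). □

Lemma 2 uses the fact that only one distinct eigenvalue lies below $\lambda$. For an arbitrary interval we count negative eigenvalues instead. The next theorem does not need (2).

**Theorem 3** *Let $u'$ be given by (1) with $\omega=1$. Then $\lambda'<\lambda$ in each of the following cases, and the stated estimate holds.*

*(a) Let $h>\lambda-\lambda_k$ and $0<\rho<1$ satisfy $\tau_{k+1}(\lambda_k+h)\ge1-\rho$ and $\tau_n(\lambda_k-h)\le1+\rho$. With $e=(\lambda-\lambda_k)/h$,*

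$$\frac{\lambda'-\lambda_k}{\lambda-\lambda_k}\le\frac{\rho(\rho+e)}{1+\rho e-(1-\rho^2)e^2}\le1-(1-\rho^2)(1-e). \tag{9}$$

*(b) Let $h>\lambda_{k+1}-\lambda$ and $\rho>1$ satisfy $\tau_k(\lambda_{k+1}-h)\le1-\rho$ and $\tau_n(\lambda_{k+1}-h)\le1+\rho$. With $e=(\lambda_{k+1}-\lambda)/h$,*

$$\frac{\lambda_{k+1}-\lambda}{\lambda_{k+1}-\lambda'}\le1-(1-\rho^{-2})(1-e). \tag{10}$$

PROOF. Let $R(\sigma)=(A-\sigma I)^{-1}$, and let $n_-$ denote the number of negative eigenvalues. For $\lambda^*\in(\lambda_k,\lambda_{k+1})$, put

$$H(\lambda,\lambda^*)=\begin{pmatrix}\rho R(\lambda)&T^{-1}-R(\lambda)\\ T^{-1}-R(\lambda)&\rho R(\lambda^*)\end{pmatrix}.$$

We claim that

$$n_-\big(H(\lambda,\lambda^*)\big)\le k\quad\Longrightarrow\quad\lambda'\le\lambda^*. \tag{11}$$

The lower right block already has $k$ negative eigenvalues. Inertia is additive over a nonsingular diagonal block and its Schur complement (Haynsworth, 1968), so the hypothesis of (11) implies

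$$\rho R(\lambda)-\rho^{-1}\big(R(\lambda)-T^{-1}\big)(A-\lambda^*I)\big(R(\lambda)-T^{-1}\big)\ge0 .$$

Evaluate this form at the residual $r$. Since $(r,R(\lambda)r)=(r,u)=0$ and $(R(\lambda)-T^{-1})r=u'$, we get $(u',(A-\lambda^*I)u')\le0$. This proves (11).

Below we use that a congruence takes $T^{-1}$ to $I$ and $R(\sigma)$ to $\operatorname{diag}(1/\tau_i(\sigma))$ simultaneously.

*Part (a).* The assumptions imply $\lambda_k+h<\lambda_{k+1}$, and they persist when $h$ is slightly decreased. By continuity of (9) in $h$, we may suppose that $\lambda_k-h$ is not an eigenvalue. Let $\ell$ be the number of eigenvalues below it. The congruence shows that

$$Z_1=T^{-1}-(1-\rho)R(\lambda_k+h)\ge0,$$

and that $Z_2=(1+\rho)R(\lambda_k-h)-T^{-1}$ has exactly $\ell$ negative eigenvalues.

The denominator in (9) equals

$$d=(1+\rho e)^2-e(\rho+e)=\rho(\rho+e)+(1-\rho^2)(1-e^2),$$

and $d\le1+e$. This proves the second inequality in (9). It also shows that $e^*=e\rho(\rho+e)/d$ lies in $(0,e)$. Put $\lambda^*=\lambda_k+he^*$.

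We split the quadratic form of $H=H(\lambda,\lambda^*)$ as

$$H[y,z]=H_0[y,z]+\tfrac12\big(y+z,Z_1(y+z)\big)+\tfrac12\big(y-z,Z_2(y-z)\big).$$

Subadditivity of $n_-$ gives $n_-(H)\le n_-(H_0)+\ell$. The form $H_0$ does not involve $T$. In an orthonormal eigenbasis of $A$ it decouples into the forms

$$\frac1h\left[\frac{\rho y^2-2yz}{x-e}+\frac{\rho z^2}{x-e^*}+\frac{(1-\rho)(y+z)^2}{2(x-1)}-\frac{(1+\rho)(y-z)^2}{2(x+1)}\right],\qquad x=\frac{\lambda_i-\lambda_k}{h}.$$

The matrix of this form is $M(x)/(h(x^2-1))$, where

$$M_{11}=\frac{(1+\rho e)x-(\rho+e)}{x-e},\quad M_{12}=\frac{1+\rho e-(\rho+e)x}{x-e},\quad M_{22}=\frac{(1+\rho e^*)x-(\rho+e^*)}{x-e^*}.$$

The function $f(x)=(x-e)^2(x-e^*)\det M(x)$ is a polynomial of degree at most three. It vanishes at $x=\pm1$, since

$$M(1)=(1-\rho)\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad M(-1)=(1+\rho)\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

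Also $f(0)=(1+\rho e)^2e^*-e(\rho+e)(\rho+e^*)=0$ by the choice of $e^*$. Finally, $f(e)=-(1-e^2)^2(e-e^*)<0$. Consequently $f(x)=c\,x(x^2-1)$ with $c>0$.

For $|x|>1$ we thus have $\det M>0$ and $M_{11}>0$, and the form is positive definite. The remaining $k-\ell$ eigenvalues of $A$ have $-1<x\le0$. For them $\det M\le0$, so each contributes at most one negative eigenvalue. Hence $n_-(H)\le(k-\ell)+\ell=k$, and (11) gives (9).

*Part (b).* Put $\sigma=\lambda_{k+1}-h$. Since $\tau_k(\sigma)<0$, we have $\lambda_k<\sigma<\lambda$. The matrix $H(\sigma,\sigma)$ is congruent to a direct sum of $2\times2$ blocks with eigenvalues

$$\frac{\rho-1+\tau_i(\sigma)}{\tau_i(\sigma)},\qquad \frac{\rho+1-\tau_i(\sigma)}{\tau_i(\sigma)} .$$

The first is nonnegative for all $i$, and the second is negative exactly for $i\le k$. So $n_-(H(\sigma,\sigma))=k$.

Define $\lambda^*\in(\sigma,\lambda)$ by

$$\frac{\lambda^*-\sigma}{\lambda_{k+1}-\lambda^*}=\rho^{-2}\,\frac{\lambda-\sigma}{\lambda_{k+1}-\lambda}. \tag{12}$$

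In the eigenbasis of $A$, the difference $H(\lambda,\lambda^*)-H(\sigma,\sigma)$ decouples into the blocks

$$\begin{pmatrix}\rho E_i(\lambda)&-E_i(\lambda)\\-E_i(\lambda)&\rho E_i(\lambda^*)\end{pmatrix},\qquad E_i(t)=\frac{t-\sigma}{(\lambda_i-t)(\lambda_i-\sigma)}>0 .$$

These are positive semidefinite, because

$$\frac{\rho^2E_i(\lambda^*)}{E_i(\lambda)}=\frac{\lambda_{k+1}-\lambda^*}{\lambda_{k+1}-\lambda}\cdot\frac{\lambda_i-\lambda}{\lambda_i-\lambda^*}\ge1 .$$

Indeed, both factors exceed one for $i\le k$. For $i>k$ the product is nondecreasing in $i$ and equals one at $i=k+1$.

So (11) gives $\lambda'\le\lambda^*$. By (12), $(\lambda_{k+1}-\lambda)/(\lambda_{k+1}-\lambda^*)=e+\rho^{-2}(1-e)$, which is the right side of (10). □

We now eliminate the parameter $h$. Put

$$\Phi(p,w)=1-(1-p^2)(1-w)_+^2 .$$

**Corollary 4** *Assume (2), and let*

$$h_-=\frac{(1-q_-)\lambda_k}{1+\gamma},\quad h_+=\frac{\nu\lambda_{k+1}}{\nu+1+\gamma},\quad w_-=\sqrt{\frac{\lambda-\lambda_k}{h_-}},\quad w_+=\sqrt{\frac{\lambda_{k+1}-\lambda}{h_+}} .$$

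*Then PINVIT satisfies*

$$\frac{\lambda'-\lambda_k}{\lambda-\lambda_k}\le\Phi(q_-,w_-),\qquad \frac{\lambda_{k+1}-\lambda}{\lambda_{k+1}-\lambda'}\le\Phi(q_+,w_+). \tag{13}$$

*In particular, $q^2$ in (3) can be replaced by $\min\{q^2,\ \Phi(q_-,w_-)\Phi(q_+,w_+)\}$.*

PROOF. If $w_\pm\ge1$, the corresponding inequality only says that $\lambda'\le\lambda$.

Let $w=w_-<1$. Put $h=wh_-$ and $t=h/\lambda_k$; then $t<1$ by (5). From

$$A-(\lambda_k\pm h)I=(1\pm t)(A-\lambda_kI)\mp tA$$

and $A\le(1+\gamma)T$ we get

$$\tau_{k+1}(\lambda_k+h)\ge\alpha-w(1-q_-),\qquad \tau_n(\lambda_k-h)\le\beta+w(1-q_-). \tag{14}$$

Theorem 3(a) applies with $\rho=q_-+w(1-q_-)$ and $e=w$. Moreover,

$$(1-\rho^2)(1-e)=(1+\rho)(1-q_-)(1-w)^2\ge(1-q_-^2)(1-w)^2 .$$

Now let $w=w_+<1$, and put $h=wh_+$ and $t=h/\lambda_{k+1}<1$. The same splitting at $\lambda_{k+1}$ gives

$$\tau_k(\lambda_{k+1}-h)\le-(1-t)\nu+t(1+\gamma)=-(1-w)\nu,$$

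while $\tau_n(\lambda_{k+1}-h)\le1+\gamma$. Theorem 3(b) applies with $\rho=1+(1-w)\nu$ and $e=w$. Concavity of $s\mapsto1-(1+s)^{-2}$ yields $1-\rho^{-2}\ge(1-w)(1-q_+^2)$. □

**Theorem 5** *Assume (2). Let $u^{(j)}$ be the PINVIT iterates for the fixed preconditioner $T$, let $\lambda^{(j)}=\lambda(u^{(j)})$, and put*

$$N=\left\lceil\frac{\ln\big(64\,\kappa\,q_T^{-4}\sqrt{\lambda_{k+1}/\lambda_k}\,\big)}{\ln(1/q)}\right\rceil .$$

*Then, for every $j\ge0$,*

$$q_T^{2j}\ \le\ \sup\frac{\Delta(\lambda^{(j)})}{\Delta(\lambda^{(0)})}\ \le\ 4\,q^{2N}q_T^{2(j-N)}, \tag{15}$$

*where the supremum is over all $u^{(0)}$ with $\lambda_k<\lambda^{(0)}<\lambda_{k+1}$.*

PROOF. For the upper bound we may assume $\lambda^{(j)}>\lambda_k$. Write $p=q_T$ and $\bar w=p^2/8$. Call a step *early* if it starts with $w_+\le\bar w$. Call it *late* if it is not early and starts with $w_-\le\bar w$. All other steps are *intermediate*. As the Rayleigh quotients decrease, the steps of each kind are consecutive.

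For $0\le w\le\bar w$ we have

$$\Phi(p,w)\le p^2\exp\frac{2(1-p^2)w}{p^2},\qquad \sqrt{\Phi(p,w)}\le\chi:=1-\tfrac12(1-p^2)(1-\bar w)^2 .$$

The function $\Phi$ is nondecreasing in its first argument. By (13), a late step therefore multiplies $\Delta$ by at most $\Phi(p,w_-)$, and $w_-$ by at most $\chi$. An early step multiplies $\Delta$ by at most $\Phi(p,w_+)$, and $w_+$ by at least $1/\chi$. In each of these two groups, the starting values $w$ thus sum to at most $\bar w/(1-\chi)$. For each group it follows that

$$\prod\frac{\Phi(p,w)}{p^2}\le\exp\frac{4\bar w}{p^2(1-\bar w)^2}. \tag{16}$$

For our $\bar w$, the right side is at most $\exp(32/49)<2$.

By (5), $h_-\ge g\lambda_k/(\kappa\lambda_{k+1})$ and $h_+\ge g/\kappa$. So every intermediate step starts with

$$\frac{\bar w^2\lambda_k}{\kappa\lambda_{k+1}}<\Delta<\frac{\kappa}{\bar w^2}.$$

By (3), each such step multiplies $\Delta$ by at most $q^2$, so there are at most $N$ of them. Multiplying the estimates for the three groups and using $p\le q$ proves the upper bound.

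For the lower bound, let $x$ be a unit eigenvector of $A$ for $\lambda_*\in\{\lambda_k,\lambda_{k+1}\}$. Let $z\ne0$ satisfy $T^{-1}(A-\lambda_*I)z=\tau z$ with $\tau\ne0$. The PINVIT map is smooth near its fixed point $x$. Its derivative there is $I-T^{-1}(A-\lambda_*I)$, because $\nabla\lambda(x)=0$. For $u^{(0)}=x+sz$, fixed $j$, and $s\to0$, we get

$$u^{(j)}=x+s(1-\tau)^jz+O(s^2),\qquad \lambda^{(j)}-\lambda_*=s^2(1-\tau)^{2j}\tau\,(z,Tz)+O(s^3).$$

Take $\lambda_*=\lambda_k$ with $\tau=\alpha$ or $\tau=\beta$, and $\lambda_*=\lambda_{k+1}$ with $\tau=-\nu$. In each case $\lambda^{(0)}$ lies in the required interval for small $s\neq0$. The quotient in (15) tends to $(1-\alpha)^{2j}$, $(1-\beta)^{2j}$, and $(1+\nu)^{-2j}$, respectively. The largest of these limits is $q_T^{2j}$. □

**Remark 6** *For each pair $A,T$ satisfying (2), $q_T$ is the smallest number $p\ge0$ for which $\Delta(\lambda^{(j)})\le Cp^{2j}\Delta(\lambda^{(0)})$ holds with $C$ independent of $j$ and of the initial vector. The constants in (15) do not depend on $n$, on $\lambda_n$, or on the gaps between other eigenvalues, except through $q_T$. The proof of the lower bound also shows that the limits $q_-$ and $q_+$ in (6) and (13) are exact for each $T$.*

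**Remark 7** *The gain over (3) is unbounded. Let $A=\operatorname{diag}(1,1+\eta,2)$ and $T^{-1}A=\operatorname{diag}(1,1,\eta)$ with $0<\eta<1$, and let $k=1$. Then $1-q=\eta^2/(1+\eta)$, whereas $1-q_T=\eta/2$. For $\lambda-\lambda_1\le\eta/16$, the first estimate in (13) already multiplies the error by at most $1-\eta/8$ in every step.*

## 3 Preconditioned steepest descent

Steepest descent is at least as good as the step (1) with any $\omega$, so both arguments of Section 2 apply to it. In our notation, Neymeyr (2012) proves that under (2) it satisfies (3) with $q$ replaced by $(\beta_0-\alpha_0)/(\beta_0+\alpha_0)$. Samokish's factor is

$$q_S=\frac{\beta-\alpha}{\beta+\alpha}.$$

**Theorem 8** *Let $u'$ minimize the Rayleigh quotient on a subspace containing $u$ and $T^{-1}r$.*

*(a) Under the assumptions and with the notation of Theorem 1,*

$$\Delta(\lambda')\le\Big(\frac{\hat\beta-\hat\alpha}{\hat\beta+\hat\alpha}\Big)^2\Delta(\lambda), \tag{17}$$

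*where $\hat\alpha=\alpha_0+\Psi\big((\alpha-\alpha_0)c_{k+1}\big)$ and $\hat\beta=\beta_0-\Psi\big((\beta_0-\beta)c_n\big)$.*

*(b) For any $k$ and any symmetric positive definite $T$,*

$$\lambda'-\lambda_k\le\Phi(q_S,w)\,(\lambda-\lambda_k),\qquad w=\sqrt{\|T^{-1}\|(\lambda-\lambda_k)/\alpha}\,. \tag{18}$$

*If $q_S>0$ and the initial value $w_0$ of $w$ is less than one, then*

$$\lambda^{(j)}-\lambda_k\le\exp\Big(\frac{4w_0}{q_S^2(1-w_0)^2}\Big)\,q_S^{2j}\,(\lambda^{(0)}-\lambda_k).$$

PROOF. (a) The two inequalities in (7) may be used with different values of $\theta$. We have

$$\alpha_0c_{k+1}+(1-\gamma)\varepsilon=\alpha_0,\qquad \beta_0c_n+(1+\gamma)\varepsilon=\beta_0 .$$

Optimizing each $\theta$ by (8) therefore gives bounds as in Lemma 2 with $(1-\varepsilon)a=\hat\alpha>0$ and $(1-\varepsilon)b=\hat\beta$. If $\gamma=0$, then $\alpha=\alpha_0$ and $\beta=\beta_0$, and we take $\theta=1$. The lemma proves (17).

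(b) Only $w<1$ needs a proof. The statement is invariant under scaling of $T$, so we may assume $\alpha+\beta=2$. Then $q_-=q_S=1-\alpha$. Put $h=w\alpha/\|T^{-1}\|$, so that $e=w$. By Weyl's inequality, each $\tau_i$ has Lipschitz constant $\|T^{-1}\|$. Thus (14) holds, and (18) follows as in Corollary 4. The last assertion follows from the derivation of (16) with $p=q_S$ and $\bar w=w_0$. □

**Remark 9** *The factor in (17) never exceeds that of Neymeyr (2012), and it tends to $q_S$ as $\lambda\to\lambda_1$. For $k=1$, (18) belongs to the same family as the local estimates in Ovtchinnikov (2006), and we do not claim that it is smaller than each of them. For $k>1$ it requires no deflation. Theorem 8 also covers the single-vector locally optimal conjugate gradient method of Knyazev (2001), but it does not capture the acceleration of that method.*

## 4 Generalized symmetric definite eigenvalue problems

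Consider the pencil $A-\lambda B$ with a symmetric positive definite $B$. The Rayleigh quotient is now $(u,Au)/(u,Bu)$, and the residual in (1) is $Au-\lambda Bu$.

**Theorem 10** *Theorems 1, 3, 5, 8 and Corollary 4 hold for this pencil if $\tau_i(\sigma)$ denotes the eigenvalues of $T^{-1}(A-\sigma B)$ and $\|T^{-1}\|$ is replaced by the spectral radius of $T^{-1}B$.*

PROOF. Apply these results to $B^{-1/2}AB^{-1/2}$, $B^{-1/2}TB^{-1/2}$, and $B^{1/2}u$. This substitution preserves (2), the Rayleigh quotients, and the iteration. □

**Remark 11** *For an arbitrary symmetric $B$, one can use the shift of Knyazev (1986), as Knyazev and Neymeyr (2003) do. Let $\mu=(u,Bu)/(u,Au)$, and choose $s$ below the spectrum of $A^{-1}B$. The step*

$$u'=u+(\mu-s)^{-1}T^{-1}(Bu-\mu Au)$$

*is PINVIT for the pencil $A-\lambda(B-sA)$, where $B-sA>0$. Theorem 10 applies with $\lambda=1/(\mu-s)$.*

## 5 Two examples

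In both examples $k=1$, the gap $\eta$ tends to zero, and $T^{-1}=A^{-1/2}PA^{-1/2}$ with a fixed symmetric $P$. Condition (2) means that the spectrum of $P$ lies in $[1-\gamma,1+\gamma]$.

**The one-step corrections.** Let $A=\operatorname{diag}(1,1+\eta)$ and $P=(1-\gamma)I+2\gamma zz^T$, where $0<\gamma<1$ and $z=(\cos\varphi,\sin\varphi)^T$. Take $u=(\cos\vartheta,\sin\vartheta)^T$ with $0<\vartheta<\varphi<\pi/2$. Then $\Delta(\lambda)=\tan^2\vartheta$ and

$$r=\eta\sin\vartheta\cos\vartheta\,(-\sin\vartheta,\cos\vartheta)^T .$$

Put $F(\vartheta)=1-\gamma+2\gamma\sin^2(\varphi-\vartheta)$. One PINVIT step decreases $\vartheta$ by $\eta F(\vartheta)\sin\vartheta\cos\vartheta+O(\eta^2)$, and $q_-=1-\eta F(0)+O(\eta^2)$. The true factor is therefore

$$\sqrt{\Delta(\lambda')/\Delta(\lambda)}=1-\eta\big[1-\gamma+2\gamma(\sin\varphi\cos\vartheta-\cos\varphi\sin\vartheta)^2\big]+O(\eta^2),$$

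while the factor in (6) is

$$1-\eta\big[1-\gamma+2\gamma(\sin\varphi\cos\vartheta-\sin\vartheta)_+^2\big]+o(\eta).$$

Replacing the constant 2 in $\Psi$ by $c<2$ would multiply the last $\sin\vartheta$ by $\sqrt{c/2}$. The estimate would then fail for small $\eta$ whenever $\cos\varphi>\sqrt{c/2}$. So the constant 2 is best possible.

Furthermore, as $\eta\to0$,

$$w_-^2\to\frac{(1+\gamma)\sin^2\vartheta}{F(0)},\qquad \frac{\lambda-\lambda'}{(1-q_-^2)(\lambda-\lambda_1)}\to\frac{F(\vartheta)\cos^2\vartheta}{F(0)} .$$

Put $\vartheta=w\varphi$ with $0<w<1$. Let first $\gamma\to1$ and then $\varphi\to0$. The two limits become $w^2$ and $(1-w)^2$. Hence, in the first estimate of (13), the function $(1-w)^2$ cannot be replaced by a larger continuous function on $(0,1)$.

**The number of steps $N$.** Let $A=I+\eta X$ with $X=\operatorname{diag}(0,1,1)$. For large $K$, put

$$P=\frac{2}{K+5}P_0,\qquad P_0=\begin{pmatrix}4&\sqrt{3K}&0\\ \sqrt{3K}&K+1&0\\0&0&4\end{pmatrix}.$$

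The eigenvalues of $P_0$ are $1$, $4$, and $K+4$, so (2) holds with $\kappa=K+4$. With $\zeta=2\eta/(K+5)$, we have

$$q=1-\zeta+O(\zeta^2),\qquad q_T=1-4\zeta+O(\zeta^2).$$

Up to a local error $O(\zeta^2)$, PINVIT is Euler's method with step $\zeta$ for

$$\dot u=-P_0\Big(X-\frac{\Delta}{1+\Delta}I\Big)u,\qquad \Delta=\frac{u_2^2+u_3^2}{u_1^2},$$

where $u_1,u_2,u_3$ are the coordinates of $u$. As $\eta\to0$, the iterates converge to the solution on bounded time intervals, and $\Delta$ is nonincreasing along this solution.

In the variables $v=\sqrt{K/3}\,u_2/u_1$ and $y=(u_3/u_1)^2$, we have

$$\Delta=y+\frac{3v^2}{K},\qquad \dot v=\frac{(K-4v)(\Delta-v)-v-v^2}{1+\Delta},\qquad \frac{\dot y}{y}=-8+\frac{6v}{1+\Delta}.$$

Let $V=\sqrt{K/3}>3$, so that $K>4V$, and start with $v=y=V-1$. Then $\Delta\le V$ at all times. The inequalities $y\le v\le V$ persist. Indeed, $\dot v<0$ at $v=V$. At $v=y$ we have $\Delta\ge v$, so $\dot v/v\ge-1$ and $\dot y/y\le-2$.

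It follows that $\Delta\le y+1$. As long as $y\ge2$, we therefore have $v/(1+\Delta)\ge y/(y+2)\ge\frac12$, and so $\dot y\ge-5y$. At the time $t_1=\frac15\ln\frac{V-1}{2}$, the quantity $\Delta$ is thus at least $\frac12\exp(-5t_1)$ times its initial value.

Suppose that the upper bound in (15) holds in this example with some $\tilde N=\tilde N(\eta)$ in place of $N$. Take $j=\lfloor t_1/\zeta\rfloor$. Then $q_T^{2j}\to\exp(-8t_1)$ and $2\ln(q/q_T)=6\zeta+O(\zeta^2)$. Consequently

$$\liminf_{\eta\to0}\ \tilde N\ln(1/q)\ \ge\ \frac{3t_1-\ln8}{6}=\frac{\ln\kappa}{20}-O(1).$$

The number in Theorem 5 satisfies $N\ln(1/q)\to\ln(64\kappa)$. For small gaps and large $\kappa$, it is therefore optimal in the worst case up to an absolute factor.

## Conclusion

For a fixed symmetric preconditioner satisfying (2), the best geometric factor of PINVIT between two consecutive distinct eigenvalues is $q_T$. Up to a constant 4, the worst-case factor of Knyazev and Neymeyr is needed for at most $N$ steps. On the first spectral interval, the one-step estimates (6) and (17) contain the known sharp worst-case factors for PINVIT and steepest descent, and they tend to the local factors of the given preconditioner. The proofs use the symmetry of $T$ and concern single-vector iterations. We have not obtained corresponding estimates for subspace iterations.
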